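\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\VR}{\mathbf{R}}
\newcommand{\Dsf}{\mathsf{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Div}{\operatorname{div}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Id}{\operatorname{Id}}

\title{The constant stress principle for minimisers of peak stresses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The constant stress principle says that an elastic body with the smallest possible peak stress attains this peak at every point of its free boundary. We prove it for the von Mises stress in two and three dimensions, for bodies of class $C^{1,\alpha}$ and any finite number of independent surface loads. We assume that the topology and the volume are not prescribed and that the peak points do not disconnect the body. In fact, if a single free boundary point is stressed below the peak, then the peak can be lowered by changing the body in an arbitrarily small ball around that point. The condition on the peak points cannot be dropped. We also show that the principle fails for strict local minimisers with respect to small deformations of the boundary.
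\end{abstract}

\section{Introduction}\label{sec:intro}
Cracks in machine parts tend to start at holes, notches and fillets, where the stress is largest. Designers shape such regions by a rule that goes back to Baud \cite{Baud} and Neuber \cite{Neuber}: in a best design the stress is constant along the part of the surface that one is free to choose. This \emph{constant stress principle} is the basis of the gradient-free methods of Schnack \cite{Schnack} and of Mattheck \cite{Mattheck}, who treats it as an axiom. It is usually justified by moving material from places of low stress to places of high stress. This is not a proof, since every change of the boundary alters the stress at all peaks at once.

The rigorous results known to us rest on the maximum principle. Wheeler \cite{Wheeler} and Banichuk \cite{Banichuk} used it to show that boundaries of constant stress are optimal in special configurations. The model case is an infinite plate whose remote principal stresses have equal signs, where the holes of Cherepanov \cite{Cherepanov} are optimal. Related results for periodic structures and inclusions are given in \cite{GK,Liu}. These arguments need an explicit lower bound for the peak stress together with a shape that attains it. For a general part no such bound is available. Already for a plate under shear the evidence for the principle is numerical \cite{Vigdergauz}.

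General geometries are treated by sensitivity analysis. Most authors replace the peak stress by a $p$-norm, see for instance \cite{AJ}. Baumann and Sturm \cite{BS} work with the maximum itself. Under a regularity assumption they compute its shape derivative and its Clarke subgradient, both of which are determined by the set of points where the maximum is attained. Their analysis leaves open what this active set looks like for an optimal body.

In this paper we show that the active set of a minimiser contains the entire free boundary, unless it disconnects the body (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). If the stress is only measured on the boundary, as in the usual stress concentration factor, this exception cannot occur. No symmetry and no sign condition on the loads is needed. For several load cases the conclusion is that each free boundary point is fully stressed by at least one of them. The result cannot be obtained from small deformations of the boundary: Theorem~\ref{thm:beam} exhibits a strict local minimiser whose free boundary carries no stress at all.

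The proof is a construction near a boundary point of low stress. We first find point forces near this point which do no work and whose effect at the peaks is close to a negative multiple of the existing stress. These forces are then generated by a thin frame, which is attached to the body and driven by its deformation. An attachment normally creates a stress concentration of its own. We prevent this by surrounding it with nested shallow grooves.

Several ingredients have predecessors. The forces come from the duality between Runge approximation and unique continuation due to Lax \cite{Lax}. Spring networks with a prescribed response were constructed in \cite{CS,MS,GMO}. We borrow from these works the idea of a network that transmits a single system of forces, and their treatment of crossings. We give a separate construction, since our frame has to stay outside the body and depend continuously on a parameter. The first order effect of one groove is the surface undulation calculation of Gao \cite{Gao}, and the energy estimate for the frame follows the method of Prager and Synge \cite{PS}.

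\subsection*{Problem description}
Let $d\in\{2,3\}$ and $0<\alpha<1$, and let $\lambda,\mu>0$ be the Lam\'e coefficients. For a displacement $v$ with Jacobian $\partial v$ we write
\[
\eps(v):=\tfrac12(\partial v+\partial v^\top),\qquad \sigma(v):=A\eps(v):=2\mu\,\eps(v)+\lambda\tr(\eps(v))I.
\]
The space of infinitesimal rigid motions is denoted by $\mathcal R$. The von Mises stress of a symmetric matrix $S$ is the seminorm given by
\begin{equation}
|S|_M^2:=c_1\big|S-\tfrac1d\tr(S)I\big|^2+c_2(\tr S)^2,\qquad c_1>0,\quad c_2\ge0.
\end{equation}
This covers the usual definitions in space, in plane stress and in plane strain, as well as that of \cite{BS}.

We fix a clamped surface $\Gamma$, a loaded surface $\Gamma^N$ disjoint from it, and an open neighbourhood $\omega$ of their closures. A \emph{body} is a bounded connected Lipschitz domain $\Omega\subset\VR^d$ whose boundary contains $\Gamma$ and $\Gamma^N$ as relatively open subsets and is of class $C^{1,\alpha}$ near each point outside $\omega$. Let $g_1,\dots,g_m\in L^2(\Gamma^N)^d$ be linearly independent loads, and let $H^1_\Gamma(\Omega)^d$ consist of the $H^1$ fields vanishing on $\Gamma$. If $\Gamma\ne\emptyset$ we set $V(\Omega):=H^1_\Gamma(\Omega)^d$. If $\Gamma=\emptyset$ we assume that the loads are orthogonal to $\mathcal R$ in $L^2(\Gamma^N)^d$, and $V(\Omega)$ consists of the $H^1$ fields whose traces have the same property. In both cases Korn's inequality holds in $V(\Omega)$. The \emph{states} $u_1,\dots,u_m\in V(\Omega)$ solve
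\begin{equation}\label{eq:state}
\int_\Omega\sigma(u_k):\eps(\varphi)\,dx=\int_{\Gamma^N}g_k\cdot\varphi\,dS\quad\text{for all }\varphi\in H^1_\Gamma(\Omega)^d.
\end{equation}

As in \cite{BS}, stresses inside $\omega$ are disregarded. We treat two choices of the observation set simultaneously,
\[
K(\Omega):=\overline\Omega\setminus\omega\qquad\text{or}\qquad K(\Omega):=\partial\Omega\setminus\omega.
\]
The function $\sigma_M:=\max_k|\sigma(u_k)|_M$ is continuous on $\overline\Omega\setminus\omega$. The peak stress and the active set are
\begin{equation}
J(\Omega):=\max_{K(\Omega)}\sigma_M,\qquad Z(\Omega):=\{x\in K(\Omega)\mid\sigma_M(x)=J(\Omega)\}.
\end{equation}
Given a body $\Omega_0$ and an open design region $\Dsf$ disjoint from $\omega$, we minimise $J$ over
\begin{equation}
\mathcal A:=\{\Omega\text{ body}\mid\Omega\setminus\overline\Dsf=\Omega_0\setminus\overline\Dsf\}.
\end{equation}
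We call $\partial\Omega\cap\Dsf$ the \emph{free boundary}. The constant stress principle is the assertion that $\partial\Omega\cap\Dsf\subset Z(\Omega)$ for every minimiser $\Omega$.

\paragraph{Structure of the paper}
In Section~\ref{sec:relief} we construct the grooves. In Section~\ref{sec:runge} we find the forces, and in Section~\ref{sec:frame} we build a frame that exerts them. In Section~\ref{sec:estimates} we turn the frame into an elastic solid and estimate the stresses. The main theorem is proved in Section~\ref{sec:main}. Section~\ref{sec:examples} contains an application to holes in a plate and two counterexamples.

\section{Stress relief at a boundary point}\label{sec:relief}
We call $v$ a \emph{free solution} in $O\cap B_\rho(x)$ if, in the weak sense, $\Div\sigma(v)=0$ there and $\sigma(v)n=0$ on $\partial O\cap B_\rho(x)$. Two standard facts are used throughout.
\begin{itemize}
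\item[(K)] Let $O$ be a bounded connected Lipschitz domain. For $v\in H^1(O)^d$ there is $R\in\mathcal R$ with $\|v-R\|_{H^1(O)}\le C\|\eps(v)\|_{L^2(O)}$. Hence $v$ has an extension $\tilde v$ to $\VR^d$ with $\|\eps(\tilde v)\|_{L^2(\VR^d)}\le C\|\eps(v)\|_{L^2(O)}$. The second constant is invariant under dilations. Both are uniform over images of $O$ under uniformly bi-Lipschitz maps; see \cite{DRS}.
\item[(S)] Let $x\in\overline O$, let $v$ be a free solution in $O\cap B_\rho(x)$ and let $\partial O\cap B_\rho(x)$ be of class $C^{1,\alpha}$. Then
\[
\|\sigma(v)\|_{L^\infty(O\cap B_{\rho/2}(x))}+\rho^\alpha[\sigma(v)]_{C^\alpha(O\cap B_{\rho/2}(x))}\le C\rho^{-d/2}\|\sigma(v)\|_{L^2(O\cap B_\rho(x))},
\]
and the same holds with $\partial v$ in place of $\sigma(v)$. The constant depends on the domain only through its $C^{1,\alpha}$ character after dilation by $1/\rho$. This is the Schauder estimate for the traction problem \cite{ADN,Morrey}, combined with (K).
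\end{itemize}
Let $H:=\{x_d<0\}$. A symmetric matrix $S$ is \emph{tangential} if $Se_d=0$. On tangential matrices $|\cdot|_M$ is a norm.

\begin{definition}
A \emph{relief} is a function $\xi\in C_c^\infty(B_1(0)\setminus\{0\})$ with $\xi\ge0$ and $|\nabla\xi|\le\frac12$. We set $H_\xi:=(\Id-\xi e_d)(H)$.
\end{definition}
Thus $H_\xi\subset H$, and the two sets agree near the origin and outside the unit ball.

\begin{lemma}\label{lem:halfspace}
Let $\xi$ be a relief and let $S$ be tangential. Up to rigid motions there is exactly one free solution $w$ in $H_\xi$ with $\sigma(w)-S\in L^2(H_\xi)$. Its stress $\sigma_\xi[S]:=\sigma(w)$ is bounded and linear in $S$.
\end{lemma}
\begin{proof}
By (K), the fields in $H^1_{\rm loc}(\overline{H_\xi})^d$ with square integrable strain form a Hilbert space modulo $\mathcal R$. Fields of bounded support are dense. Indeed, subtract the rigid motion that (K) provides on $H\cap\{L<|x|<2L\}$, cut off in this set and let $L\to\infty$. If $\varphi$ has bounded support, we extend it to $H$ by applying (K) in $H_\xi\cap B_2(0)$. Since $Se_d=0$,
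\[
\Big|\int_{H_\xi}S:\eps(\varphi)\,dx\Big|=\Big|\int_{H\setminus H_\xi}S:\eps(\tilde\varphi)\,dx\Big|\le C|S|\,\|\eps(\varphi)\|_{L^2(H_\xi)}.
\]
The Lax--Milgram lemma now gives existence and uniqueness of $w-(A^{-1}S)x$. Boundedness follows from (S).
\end{proof}

We next insert small copies of a relief $\xi$ into a domain $O$ carrying a displacement $u$. Two situations are needed.
\begin{itemize}
\item[(a)] $O$ is a body and $u$ is one of its states. The set $P$ is a closed ball disjoint from $\overline\omega$, and the $x_i$ are finitely many points of $\partial O$ in the interior of $P$.
\item[(b)] $O=H_{\xi'}$ for a relief $\xi'$, and $u$ is given by Lemma~\ref{lem:halfspace}. Here $P=\VR^d$ and there is a single point $x_1=0$.
\end{itemize}
Choose rotations $Q_i$ with $Q_ie_d=n(x_i)$, where $Q_1=I$ in case (b). The matrices $S_i:=Q_i^\top\sigma(u)(x_i)Q_i$ are tangential. For small $\rho>0$ let $O_\rho\subset O$ be the image of $O$ under
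\[
x\mapsto x-\rho\sum_i\xi\big(Q_i^\top(x-x_i)/\rho\big)\,n(x_i),
\]
and let $u_\rho$ be the solution in $O_\rho$ with the same data as $u$.

\begin{lemma}\label{lem:insert}
As $\rho\searrow0$ the following statements hold.
\begin{itemize}
\item[(i)] $\|\sigma(u_\rho-u)\|_{L^2(O_\rho)}=O(\rho^{d/2})$.
\item[(ii)] $\sigma(u_\rho)(x_i)\to Q_i\,\sigma_\xi[S_i](0)\,Q_i^\top$.
\item[(iii)] $\displaystyle\limsup_{\rho\searrow0}\sup_{O_\rho\cap P}|\sigma(u_\rho)|_M\le\max\Big\{\sup_{O\cap P}|\sigma(u)|_M,\ \max_i\sup_{H_\xi}|\sigma_\xi[S_i]|_M\Big\}$.
\item[(iv)] In case (a) we have $|u_\rho(x_i)-u(x_i)|=O(\rho|\log\rho|)$. Moreover, on $O_\rho\cap B_\rho(x_i)$ we have $|\partial u_\rho|+\rho^\alpha[\partial u_\rho]_{C^\alpha}=O(1)$.
\end{itemize}
\end{lemma}
\begin{proof}
ad (i): Put $z:=u_\rho-u$. Extend a test function $\varphi$ from $O_\rho$ to $O$ by applying (K) in the sets $O_\rho\cap B_{2\rho}(x_i)$. Subtracting the two equations gives
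\[
\int_{O_\rho}\sigma(z):\eps(\varphi)\,dx=\int_{O\setminus O_\rho}\sigma(u):\eps(\tilde\varphi)\,dx\le C\rho^{d/2}\|\eps(\varphi)\|_{L^2(O_\rho)}.
\]
We take $\varphi=z$, which in case (b) is justified by density.

ad (ii) and (iii): Let $D(x):=\min\{1,\min_i|x-x_i|\}$. By (i) and (S),
\begin{equation}\label{eq:decay}
|\sigma(z)(x)|\le C\big(\rho/D(x)\big)^{d/2}\quad\text{for }x\in O_\rho\cap P\text{ with }D(x)\ge2\rho.
\end{equation}
In the variable $y=Q_i^\top(x-x_i)/\rho$ the domains $O_\rho$ converge locally in $C^{1,\alpha}$ to $H_\xi$. The stresses $Q_i^\top\sigma(u_\rho)Q_i$ are locally bounded in $L^2$ by (i), and hence in $C^\alpha$ by (S). Every locally uniform limit is the stress of a free solution in $H_\xi$. By (i) and the continuity of $\sigma(u)$, it differs from $S_i$ by an element of $L^2(H_\xi)$. So the limit is $\sigma_\xi[S_i]$, which proves (ii). For (iii), consider points that nearly attain the supremum. Along a subsequence, either $D/\rho\to\infty$ at these points and \eqref{eq:decay} applies, or $D/\rho$ stays bounded and the convergence just proved applies.

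ad (iv): Korn's inequality in $V(O)$, applied to the extension of $z$, gives $\|z\|_{H^1(O_\rho)}\le C\rho^{d/2}$. By (S) we obtain the stated bounds for $\partial u_\rho$, even on $B_{2\rho}(x_i)$, and \eqref{eq:decay} with $\partial z$ in place of $\sigma(z)$. Thus $|\partial z|\le C\rho/(\rho+D)$ in $O_\rho\cap P$. At a fixed interior point near $x_i$ we have $|z|\le C\rho^{d/2}$. Integrating $\partial z$ from there to $x_i$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:groove}
For every $\delta>0$ there are a relief $\xi_1$ and a number $\theta<1$ such that all tangential $S$ with $|S|_M=1$ satisfy
\[
\sup|\sigma_{\xi_1}[S]|_M<1+\delta,\qquad|\sigma_{\xi_1}[S](0)|_M<\theta.
\]
\end{lemma}
\begin{proof}
Let $h\ge0$ be a nonzero smooth radial function on $\VR^{d-1}$ with compact support in $\{0<|x'|<\frac12\}$. Let $\chi\in C_c^\infty(-\frac12,\frac12)$ be nonnegative and equal to one near zero, and put $\xi(x):=h(x')\chi(x_d)$. For small $t>0$ the function $t\xi$ is a relief and $H_{t\xi}=\{x_d<-th(x')\}$.

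We transport the problem for $w-(A^{-1}S)x$ to $H$. The coefficients and the right hand side depend smoothly on $t$, and they differ from those at $t=0$ only in the unit ball. Korn's inequality holds for fields with $\partial v\in L^2(H)$. Hence the gradient of the transported solution is smooth in $t$ with values in $L^2(H)$, and by Schauder estimates also with values in $L^\infty(H)$. As $\xi$ vanishes near the origin, we get
\begin{equation}\label{eq:expansion}
\sup|\sigma_{t\xi}[S]-S|=O(t),\qquad\sigma_{t\xi}[S](0)=S+t\,\sigma(w')(0)+O(t^2),
\end{equation}
uniformly in $S$. Here the shape derivative $w'$ solves
\[
\int_H\sigma(w'):\eps(\varphi)\,dx=\int_{\partial H}h\,S:\eps(\varphi)\,dS.
\]
In other words, $w'$ is the response of the half space to the tangential traction $p=-S\nabla h$.

Let $\nu:=\lambda/(2\lambda+2\mu)\in(0,\frac12)$. By Cerruti's solution \cite[Chapters 2 and 3]{Johnson}, the tangential surface displacement has the Fourier transform $(\mu|\zeta|)^{-1}(\hat p-\nu(\vartheta\cdot\hat p)\vartheta)$, where $\vartheta:=\zeta/|\zeta|$. The tangential surface strain therefore has the transform
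\[
\mu^{-1}|\zeta|\,\hat h(\zeta)\big(\operatorname{sym}(\vartheta\otimes S\vartheta)-\nu(\vartheta\cdot S\vartheta)\,\vartheta\otimes\vartheta\big).
\]
Since $h$ is radial, the value of this strain at the origin is $c_h/\mu$ times the mean of the bracket over $\vartheta$, where
\[
c_h:=\big((-\Delta)^{1/2}h\big)(0)=-c(d)\int_{\VR^{d-1}}h(y)|y|^{-d}\,dy<0.
\]
The traction vanishes at the origin, so the tangential strain determines the stress there.

For $d=2$ the mean is $(1-\nu)S$ and the stress is $2\mu/(1-\nu)$ times the strain. Thus $\sigma(w')(0)=2c_hS$. For $d=3$ put $S^\bullet:=\frac12\tr(S)(I-e_3\otimes e_3)$ and $S^\circ:=S-S^\bullet$. The mean is $\frac{1-\nu}2S^\bullet+\frac{2-\nu}4S^\circ$. The plane stress law multiplies these two parts by $2\mu\frac{1+\nu}{1-\nu}$ and $2\mu$, respectively, so that
\[
\sigma(w')(0)=c_h\big((1+\nu)S^\bullet+(1-\tfrac\nu2)S^\circ\big).
\]
As $|S|_M^2=|S^\bullet|_M^2+|S^\circ|_M^2$, in both dimensions \eqref{eq:expansion} yields $|\sigma_{t\xi}[S](0)|_M\le1-ct+O(t^2)$ with $c>0$. We take $\xi_1:=t\xi$ with $t$ small.
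\end{proof}

When such grooves are nested, their effects at the centre multiply, but their stress concentrations do not accumulate.

\begin{theorem}\label{thm:relief}
For every $\delta>0$ there is a relief $\xi$ such that all tangential $S$ satisfy
\[
\sup|\sigma_\xi[S]|_M\le(1+\delta)|S|_M,\qquad|\sigma_\xi[S](0)|_M\le\delta|S|_M.
\]
\end{theorem}
\begin{proof}
Take $\xi_1$ and $\theta$ from Lemma~\ref{lem:groove}. We construct reliefs $\xi_j$ such that
\[
\sup|\sigma_{\xi_j}[S]|_M<1+\delta\quad\text{and}\quad|\sigma_{\xi_j}[S](0)|_M<\theta^j\qquad\text{whenever }|S|_M=1.
\]
Given $\xi_j$, put $\xi_{j+1}:=\xi_j+\rho\,\xi_1(\cdot/\rho)$. For small $\rho$ the function $\xi_j$ vanishes on $B_\rho(0)$. Then $\xi_{j+1}$ is a relief, and $H_{\xi_{j+1}}$ is the domain $O_\rho$ obtained by inserting $\xi_1$ into $O=H_{\xi_j}$. Since $|S_1|_M<\theta^j$, items (ii) and (iii) of Lemma~\ref{lem:insert} give both inequalities for $j+1$ and small $\rho$. One $\rho$ serves for all $S$, because the stresses are linear in $S$ and uniformly bounded, and the unit sphere is compact. We stop when $\theta^j\le\delta$.
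\end{proof}

\section{Adjoint states and Runge approximation}\label{sec:runge}
In Sections~\ref{sec:runge}--\ref{sec:estimates} we fix a body $\Omega$ such that $\Omega\setminus Z(\Omega)$ is connected, and a point $x_0\in\partial\Omega\setminus\overline\omega$ with $\sigma_M(x_0)<J(\Omega)$. Let $B$ be an open ball centred at $x_0$, so small that $\overline B\cap\overline\omega=\emptyset$ and
\begin{equation}\label{eq:margin}
J':=\max_{\overline\Omega\cap\overline B}\sigma_M<J(\Omega).
\end{equation}
The compact set $\overline\Gamma\cup\overline{\Gamma^N}\cup(\overline\Omega\cap\overline B)$ does not meet $Z(\Omega)$. Cover it by finitely many open sets $W_j$ such that $\overline{W_j}\cap Z(\Omega)=\emptyset$ and $W_j\cap\Omega$ is connected. Join the sets $W_j\cap\Omega$ by thin tubes around paths in $\Omega\setminus Z(\Omega)$. This gives a connected open set $G\subset\Omega$ with $\overline G\cap Z(\Omega)=\emptyset$. The set
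\[
N:=\Omega\setminus\overline G
\]
contains all points of $\Omega$ that are sufficiently close to $Z(\Omega)$.

For a symmetric matrix field $\eta\in L^2(N)$ we define the adjoint state $q_\eta\in V(\Omega)$ by
\begin{equation}\label{eq:adjoint}
\int_\Omega\sigma(q_\eta):\eps(\varphi)\,dx=\int_N\eta:\sigma(\varphi)\,dx\quad\text{for all }\varphi\in H^1_\Gamma(\Omega)^d.
\end{equation}
By (S), the Lipschitz norm of $q_\eta$ on $\overline\Omega\cap\overline B$ is at most $C\|\eta\|_{L^2(N)}$. Let $\mathcal U$ be the span of $u_1,\dots,u_m$.

\begin{lemma}\label{lem:uc}
Let $u\in\mathcal U$ and $R\in\mathcal R$. Suppose that $q_\eta=u+R$ on a nonempty relatively open set $\Sigma\subset\partial\Omega\cap B$. Then $u=0$, and $\int_N\eta:\sigma(u_k)\,dx=0$ for all $k$.
\end{lemma}
\begin{proof}
The field $w:=q_\eta-u-R$ solves the Lam\'e system in $G$. Both its trace and its traction vanish on $\Sigma$, so its extension by zero is a solution across $\Sigma$. Solutions are analytic and $G$ is connected, hence $w=0$ in $G$.

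Let $g$ be the load belonging to $u$. Comparing \eqref{eq:state} and \eqref{eq:adjoint} for test functions supported in $\bigcup_jW_j$ gives $g=0$, and therefore $u=0$. Thus $q_\eta=R$ on $\Gamma\cup\Gamma^N$, and
\[
\int_N\eta:\sigma(u_k)\,dx=\int_\Omega\sigma(u_k):\eps(q_\eta)\,dx=\int_{\Gamma^N}g_k\cdot R\,dS.
\]
If $\Gamma\neq\emptyset$, then $R=0$. Otherwise the last integral vanishes by assumption.
\end{proof}

We now specify the forces that we allow. Choose an open ball $U$ centred on the outer normal at $x_0$, and a small neighbourhood $\Sigma$ of $x_0$ in $\partial\Omega$, with the following property. For $x\in\Sigma$ and $y\in\overline U$, the segment $(x,y]$ lies in $B\setminus\overline\Omega$ and is transversal to $\partial\Omega$ at $x$. Choose \emph{hubs} $a_1,\dots,a_d\in U$ such that the vectors $a_j-x_0$ are linearly independent. After shrinking $\Sigma$, no line through a hub meets $\Sigma$ twice, and
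\begin{equation}\label{eq:independent}
a_1-y_1,\dots,a_d-y_d\quad\text{are linearly independent for all }y_1,\dots,y_d\in\Sigma.
\end{equation}
Let $\Sigma_{kj}$, for $k\le m$ and $j\le d$, be pairwise disjoint dense subsets of $\Sigma$. For $x\in\Sigma_{kj}$ put $t(x):=(a_j-x)/|a_j-x|$. We denote by $\mathcal F_k$ the space of finite systems of point forces
\begin{equation}\label{eq:forces}
F(v)=\sum_if_i\,t(x_i)\cdot v(x_i),\qquad f_i\in\VR,\quad x_i\in\Sigma_{k1}\cup\dots\cup\Sigma_{kd}.
\end{equation}
The stress $\mathcal TF\in L^2(N)$ produced by $F$ is defined by $\int_N\mathcal TF:\eta\,dx=F(q_\eta)$ for all $\eta$.

\begin{theorem}\label{thm:runge}
Let $\gamma>0$ and $k\le m$. There are $F_k,F_k'\in\mathcal F_k$, both vanishing on $\mathcal R$, such that
\begin{itemize}
\item[(i)] $F_k(u_l)=0$ for all $l$, while $F_k'(u_k)=-1$ and $F_k'(u_l)=0$ for $l\neq k$;
\item[(ii)] $\|\mathcal TF_k+\sigma(u_k)\|_{L^2(N)}<\gamma$;
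\item[(iii)] $\supp F_k'\subset\supp F_k$.
\end{itemize}
\end{theorem}
\begin{proof}
By density and \eqref{eq:independent}, a continuous field that is annihilated by $\mathcal F_k$ vanishes on $\Sigma$. Lemma~\ref{lem:uc} with $\eta=0$ shows that no nonzero element of $\mathcal W:=\mathcal U\oplus\mathcal R$ vanishes on $\Sigma$. Hence the restriction map $\mathcal F_k\to\mathcal W^*$ is onto. This provides $F_k'$.

Let $\mathcal F_k^0$ be the kernel of the restriction map, and let $\eta$ be orthogonal to $\mathcal T\mathcal F_k^0$. The linear form $F\mapsto F(q_\eta)$ vanishes on $\mathcal F_k^0$, so it equals $F\mapsto F(w)$ for some $w\in\mathcal W$. Then $q_\eta=w$ on $\Sigma$, and Lemma~\ref{lem:uc} shows that $\eta$ is orthogonal to $\sigma(u_k)$. Consequently $-\sigma(u_k)$ lies in the closure of $\mathcal T\mathcal F_k^0$. This provides $F_k\in\mathcal F_k^0$ satisfying (ii).

The restriction map remains onto if one point is removed from the dense sets. Therefore each point of $\supp F_k'$ lies in the support of some element of $\mathcal F_k^0$. Adding suitable small multiples of these elements to $F_k$ gives (iii).
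\end{proof}

\section{Construction of a frame}\label{sec:frame}
The forces $F_k$ do no work on the states. A passive device that is driven by the body has to absorb some work, and for this reason we use $F_k+sF_k'$ with a small $s>0$.

\begin{definition}
A \emph{frame} consists of finitely many disjoint closed balls in $B\setminus\overline\Omega$, called \emph{joints}, and finitely many disjoint segments $b=[y_b^-,y_b^+]$, called \emph{bars}. A bar runs either from one joint to another, or from a point $y_b^-\in\Sigma$ to a joint. In the second case it is a \emph{leg} and $y_b^-$ is its \emph{foot}. Bars meet $\overline\Omega$ and the joints only at their end points, and do so transversally.
\end{definition}
Let $\ell_b$ be the length of $b$ and $t_b:=(y_b^+-y_b^-)/\ell_b$. The elongation of $b$ under a displacement $v$ is
\[
\Delta_b(v):=t_b\cdot\big(v(y_b^+)-v(y_b^-)\big).
\]
Let $\mathcal M$ be the space of fields that are rigid on each joint and zero on $\overline\Omega$. In this section the states are extended by zero to the joints. Tensions $(f_b)$ are \emph{in equilibrium} if $\sum_bf_b\Delta_b(R)=0$ for all $R\in\mathcal M$, that is, if forces and moments balance at each joint. They \emph{exert} the force system $v\mapsto\sum_{\rm legs}f_b\,t_b\cdot v(y_b^-)$ on the body. We shall often use that, for $R\in\mathcal R$, the function $t\cdot R$ is constant on every line with direction $t$.

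\begin{lemma}\label{lem:frame}
Let $F_k,F_k'$, $k\le m$, be as in Theorem~\ref{thm:runge}. There is a family of frames, continuous in $s\in[0,s_0]$ for some $s_0>0$ and with fixed joints and feet, which has the following property. The equilibrium tensions form a space with a basis $\phi^1(s),\dots,\phi^m(s)$. These vectors are continuous in $s$ and have pairwise disjoint supports, and $\phi^k(s)$ exerts $F_k+sF_k'$.
\end{lemma}
\begin{proof}
\emph{Step 1: forces at the hubs.} Write $F_k$ in the form \eqref{eq:forces} with distinct points and all $f_i\ne0$. Assign the vector $-f_it(x_i)$ to the hub towards which $t(x_i)$ points, and let $P_j$ be the sum of the vectors assigned to $a_j$. Since $F_k$ vanishes on $\mathcal R$, we have $\sum_jP_j\cdot R(a_j)=0$ for all $R\in\mathcal R$. The hubs span a segment or a nondegenerate triangle, and these are infinitesimally rigid. So there are numbers $T_{jl}=T_{lj}$ with
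\[
P_j+\sum_{l\ne j}T_{jl}(a_l-a_j)=0.
\]
For $j<l$ write $T_{jl}=T'+T''$ with $T',T''\neq0$. Assign the vectors $T'(a_l-a_j)$ and $T''(a_l-a_j)$ to $a_j$, and their negatives to $a_l$.

Each hub now has a list $p_1,\dots,p_q$ of nonzero vectors with sum zero, where $q\ge2$. For each hub choose $z_0\in\VR^d$ and put $z_i:=z_{i-1}+p_i$, so that $z_q=z_0$. For generic $z_0$, no $z_i$ is a multiple of $t(x)$ for an $x\in\bigcup_l\supp F_l$, or of a difference of two hubs. In particular $z_{i-1}$, $p_i$ and $z_i$ are pairwise non-parallel.

\emph{Step 2: a pin-jointed truss.} We use three kinds of \emph{main segments}:
\begin{itemize}
\item for each $x_i$, a segment that starts at $x_i$, points to its hub and ends in $U$ before reaching the hub;
\item for each $j<l$, two segments in $U$ on the line through $a_j$ and $a_l$, one for $T'$ and one for $T''$;
\item for each hub $a_j$ and each $i$ modulo $q$, a segment in $U$ on the line $a_j+\VR z_i$.
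\end{itemize}
The end points of these segments, other than the $x_i$, are called \emph{nodes}. For each hub and each $i$ we take one node from each of the segments belonging to $z_{i-1}$, $p_i$ and $z_i$, and join these three nodes by the sides of a triangle. This is done so that every node is used exactly once. Step 3 will ensure that the triangles are nondegenerate and that the three segments at each node are pairwise non-parallel.

Give the main segments the tensions for which they pull at the vertices of the $i$-th triangle with the forces $z_{i-1}$, $p_i$ and $-z_i$. This is consistent, because the forces prescribed at the two nodes of a main segment are opposite and parallel to it. A segment starting on $\Sigma$ receives the corresponding coefficient of $F_k$ as its tension. The three forces on a triangle sum to zero and their lines meet at the hub. Hence unique tensions in the sides balance them. We have obtained tensions $\phi^k$ which balance at all nodes and exert $F_k$.

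A node has three pairwise non-parallel segments, and the main one has nonzero tension. So all three tensions are nonzero, and the balance of forces fixes their ratios. The truss is connected through its nodes. It follows that all balanced tensions on it are multiples of $\phi^k$.

\emph{Step 3: general position.} We place the nodes of all $m$ trusses together. For each main segment choose a short interval in $U$ on its line, in which its nodes will lie. For a segment starting on $\Sigma$, take the interval before the hub. We choose these intervals pairwise disjoint and free of intersection points of distinct lines carrying main segments. By \eqref{eq:independent} and the choices of $\Sigma$ and $z_0$, a segment starting on $\Sigma$ shares its line with no other main segment. So main segments can only cross if they start on $\Sigma$ and point to different hubs. Their directions are then linearly independent by \eqref{eq:independent}.

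Now pick the nodes one at a time. When a node $y$ is picked, draw the sides joining it to those vertices $y'$ of its triangle that were picked earlier. Such a vertex $y'$ is not on the line along which $y$ varies. Let $\mathcal L$ be the set of lines carrying main segments or earlier sides. Let $\mathcal P$ be the finite set consisting of the earlier nodes and the intersection points of distinct lines in $\mathcal L$. For all but finitely many $y$ we have $y\notin\mathcal P$, and each line $yy'$ misses $\mathcal P\setminus\{y'\}$. With such choices the conditions used in Step 2 hold, and each node lies only on its own three segments. At every other common point of several segments, their directions are linearly independent.

\emph{Step 4: joints.} Put a small ball around each node and each crossing point, and remove the parts of the segments inside these balls. What remains is a frame, and the tensions $\phi^k$ are in equilibrium on it. At a crossing, linear independence forces the two pieces of each segment to have equal tensions. By Step 2 the equilibrium tensions are therefore exactly the linear combinations of $\phi^1,\dots,\phi^m$.

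\emph{Step 5: dependence on $s$.} Replace $F_k$ by $F_k+sF_k'$. For small $s$ this does not change the support, by Theorem~\ref{thm:runge}(iii). Keep the numbers $T'$, the vectors $z_0$ and the joints. Then $p_i$ and $z_i$ are affine in $s$, and we move each node to its orthogonal projection onto its new line. For small $s$ we again obtain a frame. The arguments of Steps 2 and 4 remain valid for it, since they use only open conditions on the directions. It does not matter whether segments passing through a common joint still intersect, because uniqueness was deduced from the balance of forces alone.
\end{proof}

\begin{theorem}\label{thm:frame}
For the frames of Lemma~\ref{lem:frame} put
\[
\beta_k(s):=\Big(\sum_b\ell_b\,\phi_b^k(s)^2\Big)^{-1}>0,\qquad f^k(s):=\beta_k(s)\phi^k(s).
\]
There are $R^k(s)\in\mathcal M$, bounded uniformly in $s$, such that
\begin{equation}\label{eq:compatible}
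\Delta_b\big(R^k(s)+u_k\big)=s\,\ell_b\,f_b^k(s)\quad\text{for all bars }b.
\end{equation}
\end{theorem}
\begin{proof}
The range of the map $\mathcal M\ni R\mapsto(\Delta_b(R))_b$ is the orthogonal complement of $\phi^1,\dots,\phi^m$. With Kronecker's symbol $\delta_{kl}$, Theorem~\ref{thm:runge}(i) gives
\[
\sum_b\phi_b^l\,\Delta_b(u_k)=-(F_l+sF_l')(u_k)=s\,\delta_{kl}=\sum_b\phi_b^l\,s\,\ell_bf_b^k.
\]
Hence \eqref{eq:compatible} is solvable. The rank of the map does not depend on $s$, so the solution of least norm is continuous in $s$.
\end{proof}

\section{Stress estimates for the modified body}\label{sec:estimates}
We fix the family of frames. Let $0<\delta<1$ and let $\xi$ be the relief from Theorem~\ref{thm:relief}. For a small bar radius $r>0$ we put
\begin{equation}\label{eq:scales}
\rho:=r^{4/5},\qquad s:=r^{1/4}.
\end{equation}
In this section the constants $C$ and $L$ may depend on the frames, but not on $\delta$ or $r$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $r\searrow0$ with $\delta$ fixed. All statements are meant for $r<r_0(\delta)$.

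Let $\hat\Omega\subset\Omega$ be obtained by inserting $\xi$ with size $\rho$ at all feet $x_i$, as in Lemma~\ref{lem:insert}. Around each bar $b$ of the frame with parameter $s$ we place a cylinder $Y_b$ of radius $r$, whose end faces lie on the adjacent joints or on $\partial\Omega$. For $d=2$ this is a strip. Its cross section has measure $a_r:=2r$ if $d=2$ and $a_r:=\pi r^2$ if $d=3$. Since $r/\rho\to0$, the legs do not touch the grooves.

We round off the junctions as follows. Near an end point $y$ of a bar, write the joint or $\hat\Omega$ as $\{\psi_1<0\}$, where $\psi_1$ is a defining function independent of $r$. Let $\psi_2$ be the distance to the axis of the bar minus $r$. Fix a smooth convex function $\Lambda$ with $\Lambda(t)=|t|$ for $|t|\ge1$, and replace $\{\min(\psi_1,\psi_2)<0\}$ by
\[
\big\{\psi_1+\psi_2-r\Lambda\big((\psi_1-\psi_2)/r\big)<0\big\}.
\]
By transversality $\nabla\psi_1$ and $\nabla\psi_2$ are uniformly linearly independent, so the new boundary is regular. We fix $L\ge2$ so large that the added fillet lies in $B_{Lr}(y)$, and that outside these balls the cylinders have distance at least $2r$ from the joints and from $\Omega$.

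The union of $\hat\Omega$, the joints, the cylinders and the fillets is a body $\Omega_r$. It agrees with $\Omega$ outside a fixed compact subset of $B$. After dilation by $1/r$, its $C^{1,\alpha}$ character near $\overline B$ is bounded independently of $r$ and $\delta$, again because $r/\rho\to0$.

We fix a load $g_k$ and denote the corresponding states on $\Omega$, $\hat\Omega$ and $\Omega_r$ by $u$, $\hat u$ and $u_r$. We abbreviate $f_b:=f_b^k(s)$. Let $\hat R_i\in\mathcal R$ have the same value and the same skew-symmetric gradient as $\hat u$ at the foot $x_i$. Lemma~\ref{lem:insert} and Theorem~\ref{thm:relief} give
\begin{gather}
|\sigma(\hat u)|_M\le J'+C\delta\quad\text{in }\hat\Omega\cap\overline B,\label{eq:hat1}\\
|\partial(\hat u-\hat R_i)|\le C\delta\quad\text{in }\hat\Omega\cap B_{3Lr}(x_i),\label{eq:hat2}\\
|\partial\hat R_i|=O(1),\qquad|\hat R_i(x_i)-u(x_i)|=O(\rho|\log\rho|).\label{eq:hat3}
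\end{gather}
Let $E>0$ be Young's modulus, defined by $E\,A^{-1}(t\otimes t)\,t=t$ for unit vectors $t$. Our approximation to the stress in $\Omega_r$ is
\[
\tau:=\begin{cases}\sigma(\hat u)&\text{in }\hat\Omega,\\ sEf_b\,t_b\otimes t_b&\text{in }Y_b,\\0&\text{in the joints and fillets.}\end{cases}
\]

\begin{lemma}\label{lem:energy}
We have $\|\sigma(u_r)-\tau\|_{L^2(\Omega_r)}\le C\delta\,r^{d/2}$.
\end{lemma}
\begin{proof}
\emph{Step 1: $\tau$ is nearly in equilibrium.} Let $\varphi\in V(\Omega_r)$. Denote by $\langle\varphi\rangle_b^\pm$ its averages over the two end faces of $Y_b$, parametrised over the cross section. Integration along the bars gives
\begin{equation}\label{eq:residual}
\int_{\Omega_r}(\tau-\sigma(u_r)):\eps(\varphi)\,dx=\sum_b\int_{Y_b}\tau:\eps(\varphi)\,dx=sEa_r\sum_bf_b\,t_b\cdot\big(\langle\varphi\rangle_b^+-\langle\varphi\rangle_b^-\big).
\end{equation}
For $R\in\mathcal R$ we have $t_b\cdot\langle R\rangle_b^\pm=t_b\cdot R(y_b^\pm)$. Since the tensions are in equilibrium, we may subtract a rigid motion from $\varphi$ on each joint without changing the last sum. By (K), the $H^1$ norm on each joint is then at most $C\|\eps(\varphi)\|_{L^2(\Omega_r)}$. The extension of $\varphi|_{\hat\Omega}$ to $\Omega$ obeys the same bound. The trace of an $H^1$ function belongs to $L^4$ if $d=3$ and to $L^8$ if $d=2$. By H\"older's inequality each average is therefore $O(r^{1-d/2-1/8})\|\eps(\varphi)\|_{L^2(\Omega_r)}$. In view of \eqref{eq:scales},
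\begin{equation}\label{eq:static}
\Big|\int_{\Omega_r}(\tau-\sigma(u_r)):\eps(\varphi)\,dx\Big|\le o(r^{d/2})\,\|\eps(\varphi)\|_{L^2(\Omega_r)}.
\end{equation}

\emph{Step 2: $\tau$ is nearly compatible.} We construct $v\in V(\Omega_r)$ with
\begin{equation}\label{eq:kinematic}
\|\sigma(v)-\tau\|_{L^2(\Omega_r)}\le C\delta\,r^{d/2}.
\end{equation}
Put $v:=\hat u$ in $\hat\Omega$ and $v:=R^k(s)$ in the joints. Consider a bar and drop the index $b$. Let $R^\pm$ be the rigid motions at its two ends, where $R^-:=\hat R_i$ at a foot. By \eqref{eq:compatible} and \eqref{eq:hat3}, on the axis we have
\[
t\cdot(R^+-R^-)=\ell\theta\qquad\text{with}\qquad\theta=sf+O(\rho|\log\rho|).
\]
Write $x=y^-+\varsigma t+x'$ with $x'\perp t$. The rigid motion $R^+-R^--\ell\theta t$ has no axial component on the axis. So it has the form $w(\varsigma)-(w'(\varsigma)\cdot x')t+Wx'$, where $w\perp t$ is affine and $W$ is a skew-symmetric map of $t^\perp$. Both are $O(1)$. Let $\chi$ be a smooth function that equals $0$ for $\varsigma<\ell/3$ and $1$ for $\varsigma>2\ell/3$. With $\Theta:=E\,A^{-1}(t\otimes t)$ we define
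\[
v_b:=R^-+\theta\,\Theta(x-y^-)+\chi w-\big((\chi w)'\cdot x'\big)t+\chi Wx'.
\]
The last three terms describe bending and torsion. Their strain is
\[
-\big((\chi w)''\cdot x'\big)\,t\otimes t+\chi'\operatorname{sym}(Wx'\otimes t)=O(r).
\]
Consequently
\[
\|\sigma(v_b)-\tau\|_{L^2(Y_b)}=O\big(\rho|\log\rho|\,r^{(d-1)/2}\big)=o(r^{d/2}).
\]
We put $v:=v_b$ on the part of $Y_b$ outside the balls $B_{2Lr}(y^\pm)$.

Since $\Theta t=t$, we have $v_b=R^\pm+\theta\,\Theta(x-y^\pm)$ near $y^\pm$. By \eqref{eq:hat2}, the choice of $L$ and $\theta\to0$, the field $v-R^\pm$ is Lipschitz with constant $C\delta$ on the part of $B_{3Lr}(y^\pm)$ where it has been defined so far. We extend it to the rest of $\Omega_r\cap B_{3Lr}(y^\pm)$ with Lipschitz constant $C\delta$. In these balls $|\sigma(v)|+|\tau|\le C\delta$, and \eqref{eq:kinematic} follows.

\emph{Step 3.} Testing \eqref{eq:static} with $\varphi=u_r-v$ and using \eqref{eq:kinematic} yields $\|\eps(u_r-v)\|_{L^2(\Omega_r)}\le C\delta r^{d/2}$. Together with \eqref{eq:kinematic} this proves the lemma.
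\end{proof}

Note that no uniform Korn inequality on $\Omega_r$ was used, so the frame need not be stable. The power $r^{d/2}$ is exactly what (S) requires for a pointwise bound.

\begin{lemma}\label{lem:near}
We have $|\sigma(u_r)|_M\le J'+C\delta$ in $\overline{\Omega_r}\cap B$.
\end{lemma}
\begin{proof}
Let $x\in\Omega_r\cap B$. Suppose first that $x\in\hat\Omega$ has distance at least $2Lr$ from the feet. Then $u_r-\hat u$ is a free solution in $\Omega_r\cap B_r(x)=\hat\Omega\cap B_r(x)$. By (S) and Lemma~\ref{lem:energy} we get $|\sigma(u_r-\hat u)(x)|\le C\delta$, and \eqref{eq:hat1} gives the claim.

For every other $x$ we have $|\tau|\le C\delta$ in $\Omega_r\cap B_r(x)$, by \eqref{eq:hat2} and because $s\to0$. Thus $\|\sigma(u_r)\|_{L^2(\Omega_r\cap B_r(x))}\le C\delta r^{d/2}$, and (S) gives $|\sigma(u_r)(x)|\le C\delta$.
\end{proof}

Far from the frame we need a much finer estimate, which we obtain by duality.

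\begin{lemma}\label{lem:far}
Let $\kappa_k:=\beta_k(0)\,sEa_r$, which is a positive multiple of $r^{d-3/4}$. Then
\[
\|\sigma(u_r-u)-\kappa_k\mathcal TF_k\|_{L^2(N)}=o(\kappa_k).
\]
\end{lemma}
\begin{proof}
Let $\|\eta\|_{L^2(N)}=1$; all estimates below are uniform in $\eta$. Extend $q:=q_\eta$ to $\Omega\cup B$ so that it is Lipschitz in $B$ with constant $C$, and vanishes near the joints and near all bars other than the legs. Let $\tilde u_r$ be the extension of $u_r|_{\hat\Omega}$ to $\Omega$ given by (K) in the sets $\hat\Omega\cap B_{2\rho}(x_i)$. By Lemma~\ref{lem:energy} and Lemma~\ref{lem:insert}(i) we have $\|\sigma(\tilde u_r)\|_{L^2(\Omega\setminus\hat\Omega)}=O(\rho^{d/2})$.

We test \eqref{eq:adjoint} with $\tilde u_r-u$, and test the difference of the state equations on $\Omega_r$ and $\Omega$ with $q$. This gives
\begin{align*}
\int_N\eta:\sigma(u_r-u)\,dx&=\int_\Omega\sigma(\tilde u_r-u):\eps(q)\,dx\\
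&=\int_{\Omega\setminus\hat\Omega}\sigma(\tilde u_r):\eps(q)\,dx-\int_{\Omega_r\setminus\hat\Omega}\sigma(u_r):\eps(q)\,dx.
\end{align*}
The first integral on the right is $O(\rho^d)$. The second extends over a set of volume $O(r^{d-1})$. By Lemma~\ref{lem:energy} we may replace $\sigma(u_r)$ by $\tau$ in it, with an error $O(r^{d-1/2})$. As in \eqref{eq:residual},
\[
-\int_{\Omega_r\setminus\hat\Omega}\tau:\eps(q)\,dx=sEa_r\sum_{\rm legs}f_b\,t_b\cdot\langle q\rangle_b^-=sEa_r\Big(\beta_k(s)(F_k+sF_k')(q)+O(r)\Big).
\]
The last expression equals $\kappa_kF_k(q)+o(\kappa_k)$. Finally, $r^{d-1/2}$ and $\rho^d=r^{4d/5}$ are both $o(r^{d-3/4})$, since $d\le3$.
\end{proof}

\section{The constant stress principle}\label{sec:main}
The preceding estimates combine to give our main result.

\begin{theorem}\label{thm:main}
Let $\Omega$ be a body such that $\Omega\setminus Z(\Omega)$ is connected. Let $x_0\in\partial\Omega\setminus\overline\omega$ satisfy $\sigma_M(x_0)<J(\Omega)$. Then for every ball $B$ centred at $x_0$ there is a body $\Omega'$ which agrees with $\Omega$ outside a compact subset of $B$ and satisfies
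\[
J(\Omega')<J(\Omega).
\]
If $\partial\Omega$ is smooth in $B$, then $\partial\Omega'$ can be taken smooth in $B$ as well.
\end{theorem}
\begin{proof}
Write $J:=J(\Omega)$. We shrink $B$ and choose $G$ and $N$ as in Section~\ref{sec:runge}. Let $Z'$ be a relatively open neighbourhood of $Z(\Omega)$ in $K(\Omega)$ with positive distance from $\overline G$. By (S) there is a constant $C_0$ such that
\begin{equation}\label{eq:C0}
\sup_{Z'}|\sigma(v)|_M\le C_0\|\sigma(v)\|_{L^2(N)}
\end{equation}
for every $v$ that solves the Lam\'e system in $N$ with zero traction on $\partial\Omega\setminus\overline G$.

We make the remaining choices in the following order. First we apply Theorem~\ref{thm:runge} with $\gamma:=J/(4C_0)$. Then we construct the frames. This fixes the constant $C$ in Lemma~\ref{lem:near}, and by \eqref{eq:margin} we can choose $\delta$ with $J'+C\delta<J$. We claim that $\Omega':=\Omega_r$ has the required properties for small $r$. Let $u_{k,r}$ be its states. We distinguish three parts of $K(\Omega_r)$.

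In $B$ we have $|\sigma(u_{k,r})|_M<J$ by Lemma~\ref{lem:near}.

On $Z'$ we consider $v:=u_{k,r}-(1-\kappa_k)u_k$. Lemma~\ref{lem:far} and Theorem~\ref{thm:runge}(ii) give $\|\sigma(v)\|_{L^2(N)}\le2\gamma\kappa_k$ for small $r$. By \eqref{eq:C0},
\[
|\sigma(u_{k,r})|_M\le(1-\kappa_k)J+\tfrac12\kappa_kJ<J\quad\text{on }Z'.
\]

On the compact set $K(\Omega)\setminus(Z'\cup B)$ we have $\sigma_M<J$. There $\sigma(u_{k,r})\to\sigma(u_k)$ uniformly, by Lemma~\ref{lem:insert}(i), Lemma~\ref{lem:energy} and (S) on balls of a fixed radius. So $|\sigma(u_{k,r})|_M<J$ on this set as well when $r$ is small.

Thus $J(\Omega_r)<J$. The statement on smoothness is clear from the construction.
\end{proof}

\begin{corollary}\label{cor:main}
Let $\Omega$ minimise $J$ over $\mathcal A$. If $K(\Omega)=\overline\Omega\setminus\omega$, assume in addition that $\Omega\setminus Z(\Omega)$ is connected. Then
\[
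\max_{k\le m}|\sigma(u_k)(x)|_M=J(\Omega)\quad\text{for all }x\in\partial\Omega\cap\Dsf.
\]
\end{corollary}
\begin{proof}
If $K(\Omega)=\partial\Omega\setminus\omega$, then $\Omega\setminus Z(\Omega)=\Omega$ is connected. If the equality failed at some $x$, Theorem~\ref{thm:main} with $B\subset\Dsf$ would produce a better element of $\mathcal A$.
\end{proof}

\begin{remark}
The set $\Omega\setminus Z(\Omega)$ is connected whenever $Z(\Omega)\cap\Omega$ has vanishing $(d-1)$-dimensional Hausdorff measure. In particular, a body with a nonempty free boundary and finitely many peak points is never a minimiser. Since $B$ is arbitrarily small, the corollary also holds for local minimisers with respect to the Hausdorff distance of the boundaries, and in the presence of volume bounds that are not active at $\Omega$.
\end{remark}

\section{Examples}\label{sec:examples}
\subsection{Holes in an infinite plate}
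Theorem~\ref{thm:main} with $K(\Omega)=\partial\Omega$ remains true for a connected exterior domain with compact $C^{1,\alpha}$ boundary, loaded by linearly independent remote stresses $S_1,\dots,S_m$. The states are now the free solutions with $\sigma(u_k)-S_k\in L^2(\Omega)$, and they are obtained as in Lemma~\ref{lem:halfspace}. The space $V(\Omega)$ consists of the fields with square integrable strain. All displacements are normalised to be orthogonal to $\mathcal R$ on a fixed large sphere.

Our proof used Korn's inequality only to control fields near $B$. Outside Lemma~\ref{lem:uc} it used the state equations only through their differences, and these may be tested with any field of square integrable strain. In Section~\ref{sec:runge} we let $G$ contain a neighbourhood of infinity, and the proof of Lemma~\ref{lem:uc} then ends as follows. From $q_\eta=u+R$ in $G$ we get $\sigma(u)\in L^2(\Omega)$, hence $u=0$. So $q_\eta-R$ has bounded support, and
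\[
\int_N\eta:\sigma(u_k)\,dx=\int_\Omega\sigma(u_k):\eps(q_\eta-R)\,dx=0.
\]
This allows us to decide for which loads a regular optimal system of holes exists.

\begin{corollary}
Let $d=2$ and let $S\neq0$ be a remote stress. Consider all connected plates with finitely many holes of class $C^{1,\alpha}$, and at least one. The functional $\max_{\partial\Omega}\sigma_M$ has a minimiser in this class if and only if $\det S>0$.
\end{corollary}
\begin{proof}
The function $T:=\tr\sigma(u)$ is harmonic and tends to $\tr S$ at infinity. It has a single-valued conjugate, namely a multiple of $\operatorname{curl}u$. On $\partial\Omega$ the stress is uniaxial, so $\sigma_M$ is a fixed multiple of $|T|$ there. By the maximum principle $\max_{\partial\Omega}|T|\ge|\tr S|$. If $\det S>0$, a suitable ellipse gives equality. This part is classical \cite{Banichuk,Cherepanov}.

Conversely, let $\Omega$ be a minimiser. By Theorem~\ref{thm:main}, $|T|$ is constant on $\partial\Omega$. Suppose that $T$ is not constant in $\Omega$. Then it attains a regular value different from $\tr S$ and from its boundary values. The level set contains a closed curve, along which the conjugate function is strictly monotone. This is impossible, and so $T\equiv\tr S$.

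The equilibrium equations now say that $\Psi:=\sigma_{22}-\sigma_{11}+2i\sigma_{12}$ is holomorphic. It is bounded, and on $\partial\Omega$ it equals $-e^{-2i\vartheta}\tr S$, where $\vartheta$ is the angle of the tangent. If $\tr S=0$, then $\Psi=0$ and hence $S=0$, which is excluded. Thus $\Psi$ is not constant, and the maximum principle gives $|\Psi(\infty)|<|\tr S|$. This means that $4\det S=(\tr S)^2-|\Psi(\infty)|^2>0$.
\end{proof}

\subsection{Flange}
The connectedness assumption in Theorem~\ref{thm:main} cannot be dropped. In cylindrical coordinates $(\varrho,\vartheta,x_3)$ let $\Omega:=\{1<\varrho<4,\ |x_3|<1\}$. We clamp the face $\varrho=1$ and apply the traction $e_\vartheta/16$ on the face $\varrho=4$. The state is $u=(2\mu)^{-1}(\varrho-\varrho^{-1})e_\vartheta$, and its only nonzero stress component is $\sigma_{\varrho\vartheta}=\varrho^{-2}$.

Take $\omega:=\{\varrho<2\}\cup\{\varrho>3\}$ and $K(\Omega)=\overline\Omega\setminus\omega$. The active set is the cylindrical section $\varrho=2$, and the flat faces are stressed below the peak for $\varrho>2$. A body that differs from $\Omega$ only in a compact subset of $\{2<\varrho<3\}$ transmits the same torque through this section. So the mean of $\sigma_{\varrho\vartheta}$ over the section is still $\frac14$. Since $|\sigma|_M\ge\sqrt{2c_1}\,|\sigma_{\varrho\vartheta}|$, with equality for $\sigma(u)$, no such body has a smaller peak stress.

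\subsection{Beam}
Let $d=2$, $\Omega:=(-L,L)\times(0,1)$, $\Gamma:=\emptyset$ and $\omega:=\{|x_1|>L-1\}$. We apply the tractions $\pm x_2e_1$ on the sides $x_1=\pm L$. The stress is $\sigma(u)=x_2\,e_1\otimes e_1$. The active set lies on the upper side, and the lower side carries no stress. By Theorem~\ref{thm:main} the peak stress can be lowered by a change near the origin. We show that a small deformation cannot achieve this. Let
\[
\Omega_h:=\{|x_1|<L,\ h(x_1)<x_2<1\}.
\]

\begin{theorem}\label{thm:beam}
For all sufficiently large $L$ there is $c>0$ such that
\[
J(\Omega_h)\ge J(\Omega)+c\,\|h\|_{L^2(\VR)}^2
\]
for every $h$ with $\supp h\subset[-c,c]$ and $\|h\|_{C^{1,\alpha}}\le c$.
\end{theorem}
\begin{proof}
Let $y=(y_1,1)$ be a point of the upper side, to be chosen below independently of $L$. By (S) and the Riesz representation theorem there is $\eta\in L^2(\Omega\cap B_{1/4}(y))$, independent of $L$, with $\sigma_{11}(v)(y)=\int\eta:\sigma(v)\,dx$ for all free solutions $v$ in this half disc. Let $u_h$ be the state on $\Omega_h$, and let $q_h$ solve \eqref{eq:adjoint} on $\Omega_h$ with this $\eta$. The polynomial $u$ is also defined on $\Omega_h$, and on the lower side $\sigma(u)n\,dS=hh'e_1\,dx_1$. Therefore
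\begin{equation}\label{eq:beam}
\begin{split}
\sigma_{11}(u_h)(y)-1&=\int_{\Omega_h}\sigma(u_h-u):\eps(q_h)\,dx=-\int hh'\,q_{h,1}(x_1,h(x_1))\,dx_1\\
&=\frac12\int h^2\,\frac{d}{dx_1}\big[q_{h,1}(x_1,h(x_1))\big]\,dx_1.
\end{split}
\end{equation}
Transporting the adjoint problem to $\Omega$ and using Schauder estimates, we see that the last derivative converges to $\partial_1q_{0,1}(x_1,0)$, uniformly near $x_1=0$, as $\|h\|_{C^{1,\alpha}}\to0$. The stress at $y$ is uniaxial. So it suffices to choose $y_1$ such that $\partial_1q_{0,1}(0)>0$ for large $L$.

As $L\to\infty$, the strains $\eps(q_0)$, extended by zero, converge weakly in $L^2$ to the strain of the adjoint state $q_\infty$ on the strip $\VR\times(0,1)$. By (S) they converge uniformly near the origin. It remains to find $y_1$ with $\partial_1q_{\infty,1}(0)>0$.

For $p\in C_c^\infty(\VR)$ let $v_p$ be the response of the strip to the load $\varphi\mapsto\int p\,\partial_1\varphi_1(x_1,0)\,dx_1$. By reciprocity,
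\begin{equation}\label{eq:reciprocity}
\sigma_{11}(v_p)(y)=\int p\,\partial_1q_{\infty,1}(x_1,0)\,dx_1.
\end{equation}
Let $\Phi(\zeta,w)$ be the Fourier transform in $x_1$ of the Airy function of $v_p$, where $w:=1-x_2$. Since the upper side is free of traction,
\[
\Phi=b_1\,w\sinh\zeta w+b_2\,(\zeta w\cosh\zeta w-\sinh\zeta w).
\]
On the lower side $\sigma_{22}=0$ and $\sigma_{12}=p'$, which means $\Phi=0$ and $\partial_w\Phi=\hat p$ at $w=1$. We solve for $b_1$ and use $\hat\sigma_{11}=\partial_w^2\Phi=2\zeta b_1$ at $w=0$. This gives $\sigma_{11}(v_p)(\cdot,1)=\mathsf k*p$, where
\[
\hat{\mathsf k}(\zeta)=-\frac{2\zeta(\zeta\cosh\zeta-\sinh\zeta)}{\sinh^2\zeta-\zeta^2}
=-2\,\frac{1+\frac{\zeta^2}{10}+\frac{\zeta^4}{280}+\dots}{1+\frac{2\zeta^2}{15}+\frac{\zeta^4}{105}+\dots}
=-2+\frac{\zeta^2}{15}+\frac{19\,\zeta^4}{6300}+O(\zeta^6).
\]
The kernel $\mathsf k$ is a real Schwartz function, and $\int x^4\,\mathsf k(x)\,dx=\hat{\mathsf k}^{(4)}(0)>0$. Hence $\mathsf k(y_1)>0$ for some $y_1$. By \eqref{eq:reciprocity} we have $\partial_1q_{\infty,1}(0)=\mathsf k(y_1)$, and the theorem follows from \eqref{eq:beam}.
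\end{proof}

With a small ball around the origin as design region, the beam is thus a strict local minimiser with respect to deformations of the boundary, although $\sigma_M=0$ on its whole free boundary.

\section{Conclusion and outlook}
We have shown that a regular body with one understressed free boundary point is not a minimiser of the peak von Mises stress, unless its peak points disconnect it. This holds in the plane and in space, for any finite number of independent surface loads. The improvement changes the topology and may be very small, so it proves non-optimality and is not meant as a practical design. The beam shows that methods based on small boundary deformations can stop at a shape that violates the principle.

Our result is a necessary condition. It does not assert that a minimiser exists, and the plate under shear shows that a regular one need not exist. It would therefore be valuable to extend Theorem~\ref{thm:main} to boundaries with corners outside $\omega$. We have also not treated global minimisers of prescribed topology, active volume constraints, or volume penalties such as the one in \cite{BS}.

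\end{document}
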